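# ASYMPTOTIC BEHAVIOR OF THE OPTIMAL WINDOW WIDTH IN SPLINE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciesielski [3] proposed to choose the knot spacing of his B-spline density estimator by minimizing an explicit function of the sample, the *window function*. He called the minimizer the *optimal width*. We determine how this rule behaves for large samples.

The resulting estimator is strongly $L^1$-consistent for every density. If the density has a logarithmic moment, the error is never of smaller order than $n^{-1/3}$. If a moment of order greater than one is finite and the $L^1$-modulus of continuity is $O(h^\alpha)$, $0<\alpha\le 1$, then the error is $O(n^{-\alpha^2/(2\alpha+1)})$, and this order is exact for the class.

The main result is a limit law for the width itself. For smooth densities with sufficiently fast polynomial decay, the Gaussian included, the width is asymptotic to a constant times $n^{-1/3}$, and its relative error is asymptotically normal at the rate $n^{-1/12}(\log n)^{-1/4}$. This normal law comes from extreme value theory. It appears because the estimator is tied to a lattice and is not of convolution type.

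**1. Introduction.** The density estimator $f_{n,h}$ of [3] is a mixture of B-splines centered at the points of the lattice $h\mathbb Z$. In Section 9 of [3] the step $h$ is chosen by minimizing the window function, which is the total variation of the sequence of weights of this mixture. The rule needs neither a tuning constant nor a pilot estimator. Its derivation is heuristic, and the properties of the window function proved in [3] concern a fixed sample. We ask what the selected width $\hat h_n$ does as $n\to\infty$, and in what sense it is optimal.

We know of no earlier result on $\hat h_n$, and the closest work concerns other rules. Devroye's double kernel rule [4] also minimizes the $L^1$-norm of a linear statistic, and it is consistent for all densities. The rule of Devroye and Lugosi [7] is asymptotically within a factor 3 of the best width. Both are designed for convolution kernels. In inverse problems, the quasi-optimality rule likewise ignores the noise level, and its general error bounds show a loss in the exponent similar to the one in Section 5 (see [11], and also [1]).

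The classical limit law for a selected width is that of Hall and Marron [9]. They linearize the derivative of the cross-validation criterion and obtain a normal relative error of order $n^{-1/10}$. For estimators tied to a lattice there are first order results, such as Stone's [16] for histograms, but we know of no limit law for a selected lattice step.

Linearization does not apply to the window function. A change of $h$ by an amount of order $h^2$ moves the knots in the bulk of the sample by a whole step, so the criterion oscillates rapidly. Under the smoothness and decay condition (6.1) we show that near its minimum it behaves like a stationary Gaussian process in the variable $1/h$, with a weak parabolic drift. The rule picks the deepest excursion of this process. This yields our main result, Theorem 7.1:

$$n^{1/12}(\log n)^{1/4}\Big(\frac{\hat h_n}{\eta_0n^{-1/3}}-1\Big)\Rightarrow N(0,\tau^2),$$

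with constants $\eta_0>0$ and $\tau>0$ determined by the density and the spline order.

Sections 2 and 3 contain estimates valid for all densities. They give consistency and the orders of the error in Sections 4 and 5. Sections 6 and 7 are devoted to the limit law.

**2. The splines and the window function.** We fix integers $r\ge k\ge2$ with $r-k$ even. The letters $c,C$ denote positive constants depending on $r$ and $k$ only, while $c_f,C_f$ may also depend on the density. We write $\omega_m(u;h)$ for the $m$-th modulus of smoothness of $u$ in the $L^1$-norm.

Let $B_k$ be the $k$-fold convolution of the indicator of $[-\frac12,\frac12]$. It is Lipschitz, vanishes outside $(-k/2,k/2)$, has integral 1, and satisfies $\sum_iB_k(x-i)=1$. Put $g(x)=B_k(x-1)-B_k(x)$. For a finite signed measure $\nu$, or an integrable function, define

$$\begin{gathered}p_i(\nu;h)=\int B_k(x/h-i)\,d\nu(x),\qquad Q_h\nu=h^{-1}\sum_ip_i(\nu;h)B_r(\cdot/h-i),\\ \mathscr F(\nu;h)=\sum_i|p_{i+1}(\nu;h)-p_i(\nu;h)|=\sum_i\Big|\int g(x/h-i)\,d\nu(x)\Big|.\end{gathered}\tag{2.1}$$

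Then $Q_h$ is the operator $Q^{(r,k)}_{h,r/2}$ of [3]. We take three facts from [3] (Theorem 3.6, Proposition 2.9 and Proposition 2.6, respectively):

$$\|u-Q_hu\|_1\le C\omega_2(u;h),\tag{2.2}$$

$$c\sum_i|p_i(\nu;h)|\le\|Q_h\nu\|_1\le\sum_i|p_i(\nu;h)|,\tag{2.3}$$

$$h\|(Q_h\nu)'\|_1\le\mathscr F(\nu;h).\tag{2.4}$$

For $\nu\ge0$ let $q(\nu;h)=\sup_x\nu[x,x+h]$.

LEMMA 2.5. *The functional $\mathscr F(\cdot;h)$ is a seminorm with the following properties.*

1° *$\mathscr F(\nu;h)\le2|\nu|(\mathbb R)$, and $\mathscr F(u;h)\le\|u(\cdot+h)-u\|_1\le\omega_1(u;h)$ for $u\in L^1$.*

2° *If $\nu\ge0$, then $\mathscr F(\nu;h)\ge2\max_ip_i(\nu;h)\ge2q(\nu;h)/(k+1)$.*

3° *$\mathscr F(\cdot;h)$ is additive on measures whose supports are at distance at least $(k+1)h$.*

*Moreover, $\sum_ig(x-i)^2\ge c$ and $\sum_iB_k(x-i)^2\ge c$ for all $x$.*

Proof. Property 1° follows from the partition of unity and from $p_{i+1}(u;h)=p_i(u(\cdot+h);h)$. For 2°, note that $p_i\to0$ as $i\to\pm\infty$, and that at most $k+1$ of the B-splines are nonzero somewhere on a given interval of length $h$. Property 3° holds because $g$ vanishes outside an open interval of length $k+1$. Finally, 2° applied to a point mass gives $\sum_i|g(x-i)|\ge2/(k+1)$, and the last two inequalities follow by the Schwarz inequality. ∎

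Let $X_1,X_2,\dots$ be independent with density $f$, and let $\mu_n$ be the empirical measure of the first $n$ of them. The estimator, its error and the window function are

$$f_{n,h}=Q_h\mu_n,\qquad L_n(h)=\|f-f_{n,h}\|_1,\qquad\mathscr F_n(h)=\mathscr F(\mu_n;h).$$

Up to a shift of the summation index, the last formula is (9.7) of [3].

DEFINITION 2.6. The *optimal width* $\hat h_n$ is the smallest point at which the continuous function $\mathscr F_n$ attains its infimum over $(0,\infty)$. If there is no such point, we put $\hat h_n=1$.

**3. The window function and its mean value.** Let $\bar{\mathscr F}_n(h)=E\mathscr F_n(h)$ and $\bar L_n(h)=EL_n(h)$. The random part of both quantities is measured by

$$V_n(h)=\sum_iv\big(p_i(f;h)\big),\qquad v(p)=\min\big(p,\sqrt{p/n}\big).\tag{3.1}$$

The function $v$ is increasing and subadditive.

PROPOSITION 3.2. *For every density, all $n$ and all $h>0$,*

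$$c\big(\mathscr F(f;h)+V_n(h)\big)\le\bar{\mathscr F}_n(h)\le\mathscr F(f;h)+4V_n(h),\tag{3.3}$$

$$\bar L_n(h)\le C\omega_2(f;h)+2V_n(h),\tag{3.4}$$

$$V_n(h/2)\le C\big(\bar L_n(h)+n^{-1/2}\big).\tag{3.5}$$

Proof. We have $E|p_i(\mu_n;h)-p_i(f;h)|\le2v(p_i(f;h))$. Together with (2.2) and (2.3), this gives (3.4) and the upper bound in (3.3).

For the other bounds, let $S$ be the average of $n$ independent copies of a variable $Y$ with $|Y|\le1$ and variance $s^2$. The sum $T=n(S-ES)$ has $ET^2=ns^2$ and $ET^4\le4ns^2+3n^2s^4$. Hölder's inequality $E|T|\ge(ET^2)^{3/2}(ET^4)^{-1/2}$ gives $v(s^2)\le3E|S-ES|$, whence

$$v(EY^2)\le3E|S-ES|+n^{-1/2}|EY|.\tag{3.6}$$

Let $e_j$ denote either $g(\cdot/h-j)$ or $B_k(\cdot/h-j)$, and let $h'\in\{h,h/2\}$. By Lemma 2.5, $B_k(\cdot/h'-i)\le C\sum e_j^2$, where the sum is over the $j$ with $|jh-ih'|\le Ch$. Each $j$ occurs for a bounded number of $i$, so

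$$V_n(h')\le C\sum_jv\big(Ee_j(X_1)^2\big).$$

We now apply (3.6). For the first choice of $e_j$ the last sum is at most $3E\mathscr F(\mu_n-f;h)+\mathscr F(f;h)$. Jensen's inequality gives $\mathscr F(f;h)\le\bar{\mathscr F}_n(h)$, so this is at most $7\bar{\mathscr F}_n(h)$, and (3.3) follows.

For the second choice, (2.3) bounds the sum by $CE\|f_{n,h}-Q_hf\|_1+n^{-1/2}$. Since $\|f-Q_hf\|_1\le\bar L_n(h)$, we obtain (3.5). ∎

LEMMA 3.7. *For every density there are $M>0$ and $h_f>0$ such that for all $h>0$*

$$q(f;h)\ge M\min(h,h_f),\qquad V_n(h)\ge\tfrac12\min\big(1,(nMh)^{-1/2}\big).\tag{3.8}$$

*If*

$$E|X_1|^\delta<\infty\quad\text{for some }\delta>1,\tag{3.9}$$

*then $V_n(h)\le C_f(nh)^{-1/2}$ for $h\le1$.*

Proof. Choose $M$ so that $\int\min(f,M)=\frac12$. Then $f>M$ at some Lebesgue point, which gives the first inequality. The numbers $p_i(\min(f,M);h)$ have sum $\frac12$ and are at most $Mh$, which gives the second. Under (3.9),

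$$\Big(\sum_i\sqrt{p_i(f;h)}\Big)^2\le\sum_ip_i(f;h)(1+|ih|)^\delta\sum_i(1+|ih|)^{-\delta}\le C_f/h.\qquad∎$$

The rule minimizes over all real $h$, so we need estimates that are uniform in $h$. We use McDiarmid's inequality [14], following Devroye [5]. If a function of the sample changes by at most $A/n$ when one observation is changed, then it deviates from its mean by more than $x$ with probability at most $2\exp(-2nx^2/A^2)$.

PROPOSITION 3.10. *For every density there is a numerical sequence $\varepsilon_n\to0$, with $\varepsilon_n\ge n^{-1/2}$, such that with probability one, for all large $n$:*

1° *$|\mathscr F_n(h)-\bar{\mathscr F}_n(h)|+|L_n(h)-\bar L_n(h)|\le\varepsilon_n$ for all $h\in[n^{-3},1]$;*

2° *$\mathscr F_n(h)\ge c_f$ for all $h\notin[n^{-2},1]$.*

*One can take $\varepsilon_n=o(n^{-1/3})$ if $E\log(1+|X_1|)<\infty$, and $\varepsilon_n=O(\sqrt{n^{-1}\log n})$ under (3.9).*

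Proof. Let $\lambda_n\ge1$, and replace $\mu_n$ by its restriction to $[-\lambda_n,\lambda_n]$. This changes $\mathscr F_n$ and $L_n$ by at most $2\mu_n\{|x|>\lambda_n\}$. Differentiating in (2.1), we see that the two modified functions, and hence their means, are Lipschitz on $[n^{-3},1]$ with constant $C\lambda_nn^6$.

Apply McDiarmid's inequality, with $A=4$, to the modified functions on a net of mesh $(\lambda_nn^7)^{-1}$, and also to $\mu_n\{|x|>\lambda_n\}$. The Borel–Cantelli lemma gives 1° with

$$\varepsilon_n=C\Big(\Pr\{|X_1|>\lambda_n\}+\sqrt{n^{-1}\log(2n\lambda_n)}\Big).$$

In general, and under (3.9), take $\lambda_n=n$. Under the logarithmic moment condition, $\Pr\{|X_1|>\lambda\}=o(1/\log\lambda)$, and we let $n^{-1/3}\log\lambda_n$ tend to zero sufficiently slowly.

For $h\ge1$, property 2° follows from Lemma 2.5, 2°, and the law of large numbers applied to one unit interval of positive probability.

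For small $h$, call an observation *isolated* if no other lies within $d_n=(k+2)n^{-2}$ of it. The probability that $X_1$ is not isolated is at most

$$E\min\Big(1,\ n\int_{X_1-d_n}^{X_1+d_n}f\Big),$$

which tends to zero by Lebesgue's differentiation theorem. Moving one observation changes the number of isolated ones by at most 5. Hence, with probability one, at least half of the observations are isolated for all large $n$. Lemma 2.5, 2° and 3°, then gives $\mathscr F_n(h)\ge1/(k+1)$ for all $h\le n^{-2}$. ∎

**4. The consistency and saturation theorems.** Put

$$w_n=\inf_{0<h\le1}\big(\omega_1(f;h)+V_n(h)\big).\tag{4.1}$$

For fixed $h$ we have $V_n(h)\to0$ by dominated convergence. Therefore $w_n\to0$.

THEOREM 4.2. *Let $f$ be any density. With probability one, $\mathscr F_n$ attains its infimum for all large $n$, and $\|f-f_{n,\hat h_n}\|_1\to0$.*

Proof. By (3.8), for large $n$ the infimum in (4.1) may be restricted to $[n^{-2},1]$. By (3.3) and Proposition 3.10, the minimum of $\mathscr F_n$ over this interval is at most $4w_n+\varepsilon_n$, which is eventually smaller than $c_f$. So the infimum is attained, $\hat h_n\in[n^{-2},1]$, and

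$$\mathscr F(f;\hat h_n)+V_n(\hat h_n)\le C\big(\mathscr F_n(\hat h_n)+\varepsilon_n\big)\le C'(w_n+\varepsilon_n).\tag{4.3}$$

Now Lemma 2.5, 2°, (3.8) and (3.4) give, for large $n$,

$$\hat h_n\le C_f(w_n+\varepsilon_n),\qquad L_n(\hat h_n)\le C\big(\omega_2(f;\hat h_n)+w_n+\varepsilon_n\big).\tag{4.4}$$

Both right-hand sides tend to zero. ∎

With a deterministic width, the estimator reaches the order $n^{-2/5}$ for smooth densities satisfying (3.9). With the optimal width it saturates at $n^{-1/3}$, the order of the histogram (cf. [6]).

THEOREM 4.5. *There is $c>0$, depending on $r$ and $k$ only, such that for every density with $E\log(1+|X_1|)<\infty$*

$$\Pr\big\{\liminf_{n\to\infty}n^{1/3}\|f-f_{n,\hat h_n}\|_1\ge c\big\}=1.$$

Proof. Write $h=\hat h_n$ and $\ell=L_n(h)$. We compare $h$ with $h/2$. By Lemma 2.5, 1°, and (2.4),

$$\mathscr F(f;h/2)\le2\ell+\mathscr F(f_{n,h};h/2)\le2\ell+\tfrac h2\|f_{n,h}'\|_1\le2\ell+\tfrac12\mathscr F_n(h).$$

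By (3.5) and Proposition 3.10, $V_n(h/2)\le C(\ell+\varepsilon_n)$. Since $h$ is a minimizer, (3.3) gives

$$\mathscr F_n(h)\le\mathscr F_n(h/2)\le\tfrac12\mathscr F_n(h)+C(\ell+\varepsilon_n).$$

Thus $\mathscr F_n(h)\le C(\ell+\varepsilon_n)$. On the other hand, $h\le h_f$ for large $n$, so (4.3) and (3.8) give

$$\mathscr F_n(h)+\varepsilon_n\ge c\Big(Mh+\min\big(1,(nMh)^{-1/2}\big)\Big)\ge cn^{-1/3}.$$

As $\varepsilon_n=o(n^{-1/3})$, the theorem follows. ∎

**5. Asymptotic orders of approximation with the optimal width.** Suppose that (3.9) holds and $\omega_1(f;h)=O(h^\alpha)$. By (3.4) and Lemma 3.7, the deterministic width $n^{-1/(2\alpha+1)}$ gives an error of order $n^{-\alpha/(2\alpha+1)}$. In the worst case the optimal width multiplies this exponent by $\alpha$.

THEOREM 5.1. *Assume (3.9), and let $\omega_1(f;h)=O(h^\alpha)$ with $0<\alpha\le1$. Then with probability one*

$$\|f-f_{n,\hat h_n}\|_1=O\big(n^{-\alpha^2/(2\alpha+1)}\big).$$

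*If, in addition, the line is a finite union of intervals on which $f$ is monotone, then the error is $O(n^{-\alpha/(2\alpha+1)})$.*

Proof. By Lemma 3.7, $w_n+\varepsilon_n=O(n^{-\alpha/(2\alpha+1)})$. The first assertion follows from (4.4) and $\omega_2\le2\omega_1$.

Let $u$ be the restriction of $f$ to an interval of monotonicity. The sets $\{u>y\}$ are intervals with a common endpoint. Hence, for $t>0$,

$$\|u(\cdot+t)-u\|_1=2\int_0^\infty\min\big(t,|\{u>y\}|\big)\,dy\le2q(f;t).$$

In the piecewise monotone case, therefore, $\omega_1(f;h)\le C_f\mathscr F(f;h)$. The second assertion now follows from (4.3) and (4.4). ∎

For $\alpha=1$ the order is exact by Theorem 4.5. For $\alpha<1$ we use the fact that the window function does not see an oscillation of period $h$.

THEOREM 5.2. *Let $0<\alpha<1$, and let $\theta_n>0$ tend to zero. There is a density on $[0,1]$ with $\omega_1(f;h)=O(h^\alpha)$ such that with probability one*

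$$\limsup_{n\to\infty}\theta_n^{-1}n^{\alpha^2/(2\alpha+1)}\|f-f_{n,\hat h_n}\|_1=\infty.$$

Proof. We construct step functions $u_s$ and increasing integers $n_s$, starting with $u_0=1_{[0,1)}$. Let $A_s$ be the total variation of $u_0+\dots+u_{s-1}$. For $n=n_s$ put

$$b=b_s=n^{-1/(2\alpha+1)},\qquad a=a_s=1/\lceil sA_sb^{-\alpha}\rceil.$$

Since $\alpha<1$, we can take $n_s$ so large that

$$b\le\frac a{8s},\qquad a^\alpha\ge s\theta_nb^{\alpha^2},\qquad a_s^\alpha\le2^{-s}b_{s-1}^\alpha\quad(b_0=1).$$

Let $u_s$ vanish outside $[0,1)$ and have period $a$ on $[0,1)$, with

$$u_s=a^\alpha1_{[0,a/2)}+ab^{\alpha-1}1_{[3a/4,\,3a/4+b)}\quad\text{on }[0,a).$$

Thus $u_s$ is a square wave plus a row of narrow peaks of total mass $b^\alpha$, and

$$\omega_1(u_s;h)\le2a^\alpha\min(1,h/a)+2b^\alpha\min(1,h/b).$$

The sequence $a_1,b_1,a_2,b_2,\dots$ decreases at least geometrically. Hence $u=\sum_su_s$ satisfies $\omega_1(u;h)=O(h^\alpha)$. Put $f=u/\|u\|_1$. As $s\to\infty$,

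$$\omega_1(u-u_s;a)\le aA_s+2\sum_{t>s}\|u_t\|_1=o(b^\alpha).\tag{5.3}$$

By periodicity, $\|u_s(\cdot+a)-u_s\|_1=2a\|u_s\|_1=o(b^\alpha)$. So $\mathscr F(f;a)=o(b^\alpha)$. Since $(nb)^{-1/2}=b^\alpha$, we also have $V_n(a)+\varepsilon_n=o(b^\alpha)$. Consequently, along $n=n_s$, both $\mathscr F_n(\hat h_n)\le\mathscr F_n(a)$ and the left-hand side of (4.3) are $o(b^\alpha)$.

This excludes two ranges of widths. For $h\le b$, (3.8) gives $V_n(h)\ge c_fb^\alpha$. For $b\le h\le a/(8k+8)$, every peak is at distance at least $(k+1)h$ from the rest of the support of $u_s$. Then Lemma 2.5 gives $\mathscr F(u_s;h)\ge2b^\alpha/(k+1)$, and (5.3) gives $\mathscr F(f;h)\ge c_fb^\alpha$.

Hence $\hat h_n>a/(8k+8)$ for large $s$, and (2.4) yields $\omega_1(f_{n,\hat h_n};a/2)=o(b^\alpha)$. The square wave and (5.3), however, give $\omega_1(f;a/2)\ge c_fa^\alpha$. Therefore

$$L_n(\hat h_n)\ge c_fa^\alpha\ge c_fs\,\theta_nn^{-\alpha^2/(2\alpha+1)}.\qquad∎$$

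EXAMPLES. For the Gaussian and exponential laws the error with the optimal width has exact order $n^{-1/3}$. For the arcsine law it is $O(n^{-1/4})$, the order obtained in [3] with a width tuned to $\alpha=\frac12$.

The saturation is caused by the use of first differences. Let $h_n^*$ be defined as in Definition 2.6, with $\mathscr F$ replaced by $\mathscr F^*(\nu;h)=\sum_i|p_{i+2}-2p_{i+1}+p_i|$.

PROPOSITION 5.4. *For every density, $L_n(h_n^*)\to0$ with probability one. If (3.9) holds and $\omega_2(f;h)=O(h^2)$, then $L_n(h_n^*)=O(n^{-2/5})$ with probability one.*

Proof. We have $\mathscr F^*(f;h)\le\omega_2(f;h)$. For a probability measure $\nu$, put $p=\max_ip_i$ and $d=\max_i|p_{i+1}-p_i|$. Then $d\le\mathscr F^*(\nu;h)$ and

$$1\ge\sum_{j\ge0}(p-jd)_+\ge p^2/(2d).$$

So $\mathscr F^*(\nu;h)\ge c\,q(\nu;h)^2$. This replaces Lemma 2.5, 2°, and 3° holds with $k+2$ in place of $k+1$. The proofs of (3.3), Proposition 3.10 and (4.3) then apply with other constants. For large $n$ they give

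$$(h_n^*)^2+V_n(h_n^*)\le C_f\Big(\inf_{h\le1}\big(\omega_2(f;h)+V_n(h)\big)+\varepsilon_n\Big).$$

Both assertions follow from (3.4) and Proposition 3.10. ∎

**6. The auxiliary Gaussian process.** From now on $c$ and $C$ may depend on $f$. We assume that $f\in C^1(\mathbb R)$, that $\varphi=\sqrt f$ and $f'$ are Lipschitz, and that almost everywhere

$$\varphi+|\varphi'|+|f''|\le C\rho,\qquad\rho(x)=(1+|x|)^{-3}.\tag{6.1}$$

Then $f+|f'|\le C\rho^2$. The condition holds for the Gaussian and logistic laws, for Student's laws with at least five degrees of freedom, and for beta laws with both parameters at least 3.

Let $W$ be a two-sided Wiener process, and put

$$Z_h(x)=h^{-1/2}\int g\Big(\frac{y-x}h\Big)\,dW(y),\qquad Z=Z_1.$$

The process $Z$ is stationary, and $Z_h(h\,\cdot)$ has the law of $Z$. The first order shape of the window function will be given by

$$\psi(\eta)=\int E\big|\eta f'(x)+\eta^{-1/2}\varphi(x)Z(0)\big|\,dx,\qquad\eta>0.\tag{6.2}$$

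Functions of this form also describe the $L^1$-risk of kernel estimators [6], [10].

LEMMA 6.3. *The function $u\mapsto\psi(e^u)$ has a positive continuous second derivative and tends to infinity as $u\to\pm\infty$. Hence $\psi$ has a unique minimizer $\eta_0$, and $\kappa=\eta_0^2\psi''(\eta_0)>0$.*

Proof. For $b>0$ let $m(a,b)=E|a+bZ(0)|$. This function is smooth and homogeneous of degree one, with $am_a\ge0$, $m_b>0$ and $0\le|a|m_{aa}\le C$. For $a=e^uf'(x)$ and $b=e^{-u/2}\varphi(x)$, Euler's relations give

$$\partial_u^2m=am_a+\tfrac14bm_b+\tfrac94a^2m_{aa}\ge\tfrac14m.$$

The first two derivatives in $u$ are bounded by $C(|a|+b)$, so we may differentiate under the integral in (6.2). Points with $\varphi(x)=0$ have $f'(x)=0$ and do not contribute. Finally, $\psi(\eta)\ge c\max(\eta,\eta^{-1/2})$. ∎

Define

$$\begin{gathered}U(x,y)=\big|\eta_0^{3/2}f'(x)+\varphi(x)Z(y)\big|,\qquad\Gamma(x,y)=\operatorname{Cov}\big(U(x,0),U(x,y)\big),\\ P(x,y)=\sum_{j\in\mathbb Z}\Gamma(x,j+y).\end{gathered}\tag{6.4}$$

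Here $\Gamma(x,y)=0$ for $|y|\ge k+1$. Since $g$ is Lipschitz, $U$ is a locally Lipschitz map into $L^2(\Pr)$, and both its norm and its local Lipschitz constant are at most $C\rho(x)$. Therefore, almost everywhere,

$$|P|+|\partial_xP|+|\partial_yP|\le C\rho(x)^2.\tag{6.5}$$

The effect of the lattice is measured by the difference between a sum and an integral:

$$\sigma^2=\int\Big(\sum_{j\in\mathbb Z}\Gamma(x,j)-\int\Gamma(x,y)\,dy\Big)dx.\tag{6.6}$$

PROPOSITION 6.7. *We have $\sigma^2>0$ and*

$$\int P(x,xt)\,dx=R_0+\sigma^2R(t),$$

*where $R_0\ge0$ and $R$ is a correlation function of class $C^2$ with $R(t)=O(1/|t|)$.*

Proof. For fixed $x$, the function $\Gamma(x,\cdot)$ is a stationary covariance with $\Gamma(x,0)-\Gamma(x,y)\le C\rho(x)^2y^2$. Its second spectral moment is thus at most $C\rho(x)^2$. So it is of class $C^2$, with $|\partial_y^2\Gamma|\le C\rho(x)^2$. By Poisson's summation formula,

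$$P(x,y)=\sum_{m\in\mathbb Z}\gamma_m(x)\cos2\pi my,\qquad\gamma_m(x)=\int\Gamma(x,y)\cos2\pi my\,dy\ge0.$$

Put $R_0=\int\gamma_0$. The remainder

$$\int\big(P(x,xt)-\gamma_0(x)\big)dx=\sum_{m\ne0}\int\gamma_m(x)\cos2\pi mxt\,dx$$

is positive definite and equals $\sigma^2$ at $t=0$. It is of class $C^2$ because $\int x^2\rho^2<\infty$.

For $|t|\ge1$, divide the line into intervals of length $1/|t|$. On each of them freeze the first argument of $P$ and the argument of $\gamma_0$. Every frozen integral is zero, and by (6.5) the total error is $O(1/|t|)$.

It remains to show that $\gamma_1(x)>0$ when $\varphi(x)>0$. Let $K$ be the correlation function of $Z$. Mehler's formula gives $\Gamma(x,y)=\sum_{j\ge1}e_j(x)^2K(y)^j$, where the $e_j(x)$ are the normalized Hermite coefficients of $U(x,0)$. Since $U(x,0)$ is a convex, non-affine function of $Z(0)$, Gaussian integration by parts gives $e_2(x)>0$.

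The Fourier transform $\hat K$ is a positive multiple of $|\hat g|^2$, so it is positive almost everywhere. Hence every $K^j$ has a nonnegative transform, and the transform $\hat K*\hat K$ of $K^2$ is positive everywhere. Thus $\gamma_1(x)>0$. ∎

Let $\zeta$ be a centered stationary Gaussian process with covariance $R$ and locally absolutely continuous paths. Put $\lambda_2=-R''(0)>0$ and

$$a_T=\sqrt{2\log T},\qquad b_T=a_T+a_T^{-1}\log\big(\sqrt{\lambda_2}/2\pi\big).$$

We use a classical theorem ([13], Sections 8.2 and 9.1–9.3), which applies because $R\in C^2$ and $R(t)\log t\to0$. For finitely many non-overlapping bounded intervals $I$, the variables $\max_{s\in I}a_T(\zeta(Ts)-b_T)$ converge jointly in law, as $T\to\infty$, to independent variables with distribution functions $\exp(-|I|e^{-x})$.

LEMMA 6.8. *Let $T\to\infty$, let $J_T$ be compact intervals exhausting $\mathbb R$, and let $s_T\to s_0$. Let $d_T$ be continuous on $J_T$, with $d_T(s)\ge cs^2$ and $d_T\to d$ locally uniformly. Then the maxima of*

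$$a_T\big(\zeta(Ts)-b_T\big)-d_T(s)$$

*over $J_T\cap[s_T,\infty)$ and over $J_T\cap(-\infty,s_T]$ converge jointly in law to independent variables $M_+$ and $M_-$, where*

$$\Pr\{M_\pm\le x\}=\exp(-m_\pm e^{-x}),\qquad m_+=\int_{s_0}^\infty e^{-d},\quad m_-=\int_{-\infty}^{s_0}e^{-d}.$$

*In particular, $\Pr\{M_+>M_-\}=m_+/(m_++m_-)$.*

Proof. On a fixed interval $[-A,A]$, bound $d_T$ above and below by step functions close to $d$. The theorem just quoted gives the assertion with the maxima and the integrals restricted to $[-A,A]$.

By Rice's formula, for $z\ge0$,

$$\Pr\Big\{\max_{[0,T]}\zeta>z\Big\}\le\big(1+T\sqrt{\lambda_2}/2\pi\big)e^{-z^2/2}.$$

For large $T$ and $z=b_T+y/a_T$, $y\ge0$, this is at most $2e^{-y}$. Hence, for fixed $x$ and a large integer $A$, the maximum over $|s|\ge A$ exceeds $x$ with probability at most $4\sum_{j\ge A}e^{-x-cj^2}$. Let $A\to\infty$.

The last formula holds because $e^{-M_\pm}$ are independent exponential variables with rates $m_\pm$. ∎

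We also need a form of the Slepian–Stein interpolation (cf. [2], [15]). Let $|\cdot|$ be the maximum norm on $\mathbb R^N$. For $\Theta:\mathbb R^N\to\mathbb R$, let $K_j$ be the supremum of the sum of the absolute values of all its partial derivatives of order $j$, taken over ordered $j$-tuples of indices.

LEMMA 6.9. *Let $Y=\sum_bY_b$ be a finite sum of centered random vectors with finite third moments. Assume that two subfamilies are independent whenever their index sets are at distance at least 2. Let $G$ be a centered Gaussian vector. If $\Theta\in C^3$ and $K_1,K_2,K_3<\infty$, then, with an absolute constant $C$,*

$$|E\Theta(Y)-E\Theta(G)|\le K_2\max_{i,j}\big|(\operatorname{Cov}Y-\operatorname{Cov}G)_{ij}\big|+CK_3\sum_bE|Y_b|^3.$$

Proof. Take $G$ independent of the $Y_b$, and put $A_s=\sqrt s\,Y+\sqrt{1-s}\,G$. Gaussian integration by parts gives

$$2\frac d{ds}E\Theta(A_s)=s^{-1/2}\sum_bE\langle\nabla\Theta(A_s),Y_b\rangle-\langle E\nabla^2\Theta(A_s),\operatorname{Cov}G\rangle.$$

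Let $Y_b'=\sum_{|j-b|\le1}Y_j$ and $Y_b''=\sum_{|j-b|\le2}Y_j$, and put $\epsilon_b=K_3\sum_{|j-b|\le2}E|Y_j|^3$.

The vector $Y_b$ is centered and independent of $A_s-\sqrt s\,Y_b'$. By Taylor's formula, the $b$-th term, with its factor $s^{-1/2}$, equals

$$E\langle\nabla^2\Theta(A_s),Y_b\otimes Y_b'\rangle+O(\epsilon_b).$$

The pair $(Y_b,Y_b')$ is independent of $A_s-\sqrt s\,Y_b''$, so this equals

$$\langle E\nabla^2\Theta(A_s),E(Y_b\otimes Y_b')\rangle+O(\epsilon_b).$$

Since $\sum_bE(Y_b\otimes Y_b')=\operatorname{Cov}Y$, it remains to integrate over $s\in(0,1)$. ∎

**7. The limit law of the optimal width.** We can now prove the main result.

THEOREM 7.1. *Let $f$ satisfy the assumptions stated with (6.1). Let $\eta_0$ and $\kappa$ be as in Lemma 6.3, and let $\sigma>0$ be given by (6.6). Then*

$$n^{1/12}(\log n)^{1/4}\Big(\frac{\hat h_n}{\eta_0n^{-1/3}}-1\Big)\Rightarrow N(0,\tau^2),\qquad\tau^2=\frac{\sqrt2\,\sigma}\kappa.\tag{7.2}$$

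*Moreover,*

$$\mathscr F_n(\hat h_n)=\psi(\eta_0)\,n^{-1/3}-\big(\sigma+o_P(1)\big)\sqrt{\frac{\log n}{2n}}.\tag{7.3}$$

Proof. *Step 1: discretization.* By (6.1) and Lemma 3.7, $w_n+\varepsilon_n=O(n^{-1/3})$. So (4.3) and (3.8) give constants $0<\eta_1<\eta_0<\eta_2$ such that $\eta_1\le n^{1/3}\hat h_n\le\eta_2$ with probability tending to one. We consider only such widths and parametrize them by $t$:

$$h_n=\eta_0n^{-1/3},\qquad\frac1h=\frac1{h_n}+t,\qquad\eta=n^{1/3}h=\frac{\eta_0}{1+h_nt}.$$

Let $\mathscr T$ be the set of the admitted values of $t$ that are multiples of $1/n$. It has $O(n^{4/3})$ points. As a function of $t$, the window function is Lipschitz with constant $Cn^{-1}\sum_j|X_j|=O_P(1)$. Restricting $t$ to $\mathscr T$ therefore changes the minima of $\sqrt n\,\mathscr F_n$ considered below by $O_P(n^{-1/2})$.

*Step 2: passage to white noise.* Put $\lambda=n^{1/9}$ and

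$$S(t)=\sqrt h\sum_{|ih|\le\lambda}\big|\eta^{3/2}f'(ih)+\varphi(ih)Z_h(ih)\big|.$$

We claim that

$$\max_{t\in\mathscr T}\big|\sqrt n\,\mathscr F_n(h)-S(t)\big|=O_P(n^{-1/18}\log n).\tag{7.4}$$

The indices with $|ih|>\lambda$ contribute to $\sqrt n\,\mathscr F_n(h)$ at most

$$2\sqrt n\,\mu_n\{|x|>\lambda-1\}=O_P(\sqrt n\,\lambda^{-5})=O_P(n^{-1/18}).$$

Let $F$ and $F_n$ be the distribution functions of $f$ and $\mu_n$. By the theorem of Komlós, Major and Tusnády [12], for each $n$ the sample and $W$ can be defined on one space so that, uniformly in $x$,

$$\sqrt n\,\big(F_n(x)-F(x)\big)=\int_{-\infty}^x\varphi\,dW-F(x)\int\varphi\,dW+O_P(n^{-1/2}\log n).$$

Indeed, the main term on the right is a Brownian bridge evaluated at $F(x)$. Integrate $g(\cdot/h-i)$ against both sides, and sum over the $O(n^{4/9})$ remaining indices. Four errors arise in passing to $S(t)$.

1° Since $g$ has bounded variation, the remainder contributes $O_P(n^{-1/18}\log n)$.

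2° The term $F\int\varphi\,dW$ contributes at most $|\int\varphi\,dW|\,\mathscr F(f;h)=O_P(n^{-1/3})$.

3° We have $\int g(x/h-i)f(x)\,dx=h^2f'(ih)+O(h^3\rho(ih))$ and $\sqrt n\,h^2=\sqrt h\,\eta^{3/2}$. After multiplication by $\sqrt n$, these errors add up to $O(n^{-1/6})$.

4° The Gaussian variable $\int g(x/h-i)(\varphi(x)-\varphi(ih))\,dW(x)$ has standard deviation $O(h^{3/2}\rho(ih))$. There are polynomially many pairs $(t,i)$, so these errors add up to $O_P(n^{-1/6}\sqrt{\log n})$, uniformly on $\mathscr T$.

This proves (7.4).

The mean of $S(t)$ is a Riemann sum, and

$$ES(t)=n^{1/6}\psi(\eta)+O(h^{1/2}+h^{-1/2}\lambda^{-2})=n^{1/6}\psi(\eta)+O(n^{-1/18}).$$

Put $Y=S-ES$ and $H(t)=n^{1/6}(\psi(\eta)-\psi(\eta_0))$. Then, uniformly on $\mathscr T$,

$$\sqrt n\,\mathscr F_n(h)=n^{1/6}\psi(\eta_0)+H(t)+Y(t)+O_P(n^{-1/18}\log n).\tag{7.5}$$

*Step 3: localization.* The supports of the functions $g(\cdot/h-i)$ have bounded overlap, and $h\sum_i\varphi(ih)^2\le C$. By the Schwarz inequality, adding $u(x)\,dx$ to $dW$ changes $S(t)$ by at most $C\|u\|_2$. The Gaussian concentration inequality therefore gives $\max_{\mathscr T}|Y|=O_P(\sqrt{\log n})$.

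By Lemma 6.3, $H(t)\ge cn^{-1/2}t^2$, while $H(0)=0$. It follows from (7.5) that, with probability tending to one, every minimizer of the window function lies in the interval

$$|t|\le n^{1/4}\log n.$$

Let $\mathscr T_0$ be the part of $\mathscr T$ in this interval. On it, $h/h_n=1+O(n^{-1/12}\log n)$.

*Step 4: the covariance.* Let $t,t'\in\mathscr T_0$ correspond to the widths $h,h'$. Consider the summand of $S(t)$ at $x=ih$ and the summand of $S(t')$ at $x'=i'h'$. They are independent unless $|x-x'|\le Ch$.

In that case make the following replacements: both values of $\eta$ by $\eta_0$, the coefficients $f'(x'),\varphi(x')$ by $f'(x),\varphi(x)$, the factor $\sqrt{h'}$ by $\sqrt h$, and $Z_h(x)$ by $Z_{h'}(x)$. Since $g$ is Lipschitz, each summand changes in $L^2(\Pr)$ by $O(\sqrt h\,\rho(x)n^{-1/12}\log n)$. The covariance of the two summands is therefore

$$h\,\Gamma\Big(x,\frac{x'-x}{h'}\Big)+O\big(h\rho(x)^2n^{-1/12}\log n\big).$$

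The offset between the two lattices satisfies the exact identity

$$\frac{x'-x}{h'}=i'-i+x(t-t').$$

Summation over $i'$ thus produces $hP(x,x(t-t'))$. Removing the truncation at $\lambda$ costs $O(\lambda^{-5})$ in total. The sum over $i$ is then a Riemann sum, whose error is $O(h(1+|t-t'|))$ by (6.5). By Proposition 6.7, uniformly on $\mathscr T_0$,

$$\operatorname{Cov}\big(Y(t),Y(t')\big)=R_0+\sigma^2R(t-t')+O(n^{-1/12}\log n).\tag{7.6}$$

The main term is the covariance of $G(t)=\xi-\sigma\zeta(t)$, where $\xi$ is an $N(0,R_0)$ variable independent of $\zeta$.

*Step 5: comparison with $G$.* Divide the line into consecutive intervals $I_b$ of length $4(k+1)h_n$. Let $Y_b(t)$ be the sum of the centered summands of $S(t)$ with $ih\in I_b$. The vector $Y_b=(Y_b(t))_{t\in\mathscr T_0}$ depends only on the increments of $W$ within distance $(k+2)h_n$ of $I_b$. So these vectors satisfy the independence hypothesis of Lemma 6.9.

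Each coordinate of $Y_b$ has a bounded number of summands, and only polynomially many Gaussian variables occur. Hence

$$\sum_bE|Y_b|^3\le C(h_n\log n)^{3/2}\sum_b\sup_{I_b}\rho^3\le Cn^{-1/6}(\log n)^{3/2}.$$

Together with (7.6), Lemma 6.9 gives

$$E\Theta(Y)-E\Theta(G)\to0\tag{7.7}$$

for any sequence of functions $\Theta$ whose $K_1,K_2,K_3$ grow at most like a power of $\log n$.

We apply this to minima through the smoothing used in [2]. For $\mathscr A\subset\mathscr T_0$ and $\beta=\log^2n$, the function

$$y\mapsto-\beta^{-1}\log\sum_{t\in\mathscr A}e^{-\beta(y(t)+H(t))}\tag{7.8}$$

differs from $\min_{\mathscr A}(y+H)$ by $O(1/\log n)$. Direct differentiation shows that it has $K_j\le C\beta^{j-1}$ for $j\le3$.

*Step 6: the position of the minimum.* Put $u_n=n^{-1/12}(\log n)^{-1/4}$ and $T=u_n/h_n$. Then $a_T^2/\log n\to\frac12$. By Lemma 6.3, the functions $d_T(s)=a_TH(Ts)/\sigma$, considered for $|Ts|\le n^{1/4}\log n$, satisfy $d_T(s)\ge cs^2$. Moreover, locally uniformly,

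$$d_T(s)\to\frac{\kappa s^2}{2\sqrt2\,\sigma}=\frac{s^2}{2\tau^2}.$$

Fix $z\in\mathbb R$. The inequality $h\le h_n(1+u_nz)$ is equivalent to $t\ge Ts_T$, where $s_T=-z/(1+u_nz)\to-z$. Let $\mathscr T_+$ be the part of $\mathscr T_0$ where it holds, and let $\mathscr T_-$ be the rest. Define

$$\Lambda(y)=\frac{a_T}\sigma\Big(\min_{\mathscr T_-}(y+H)-\min_{\mathscr T_+}(y+H)\Big).$$

The variable $\xi$ cancels in $\Lambda(G)$. On the interval of Step 3, the Schwarz inequality gives

$$\sup_{|t-t'|\le1/n}|\zeta(t)-\zeta(t')|\le n^{-1/2}\Big(\int\zeta'^2\Big)^{1/2}=O_P(n^{-1/4}),$$

so the discretization of $\zeta$ is negligible. Lemma 6.8 now yields $\Lambda(G)\Rightarrow M_+-M_-$.

Replacing the two minima by (7.8) changes $\Lambda$ by $O(a_T/\log n)=o(1)$. Apply (7.7) to the composition of the smoothed $\Lambda$ with a bounded function having three bounded continuous derivatives. This gives $\Lambda(Y)\Rightarrow M_+-M_-$.

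By (7.5) and Step 1, the same limit holds for $a_T/\sigma$ times the corresponding difference of the minima of $\sqrt n\,\mathscr F_n$ over the two parts of the interval of Step 3. The law of $M_+-M_-$ has no atom at zero. Therefore

$$\Pr\{\hat h_n\le h_n(1+u_nz)\}\to\Pr\{M_+>M_-\}=\frac1{\tau\sqrt{2\pi}}\int_{-z}^\infty e^{-s^2/(2\tau^2)}\,ds,$$

which is (7.2).

Finally, Lemma 6.8 gives $a_T^{-1}\min_{\mathscr T_0}(G+H)\to-\sigma$ in probability. By (7.7) and (7.8), the same holds with $Y$ in place of $G$. Now (7.5) gives (7.3). ∎

**8. Comments.** At a single width, the window function is an $L^1$-type functional with fluctuations of order $n^{-1/2}$, as in the central limit theorems of [8]. If these fluctuations varied smoothly with $\log h$, linearization would suggest a relative error of order $n^{-1/6}$ for the minimizer. The much slower rate in (7.2) is due to $\sigma^2>0$, that is, to the difference between the lattice sum and the integral in (6.6). The limit law depends neither on $r$ nor on a translation of the density.

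We do not know whether the logarithmic moment in Theorem 4.5 can be removed. Theorem 7.1 does not cover densities with jumps or with heavy tails, and we have not estimated the accuracy of (7.2) for finite samples.

REFERENCES

[1] F. Bauer and M. Reiß, *Regularization independent of the noise level: an analysis of quasi-optimality*, Inverse Problems 24 (2008), 055009.

[2] V. Chernozhukov, D. Chetverikov and K. Kato, *Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors*, Ann. Statist. 41 (2013), pp. 2786–2819.

[3] Z. Ciesielski, *Asymptotic nonparametric spline density estimation*, Probab. Math. Statist. 12 (1991), pp. 1–24.

[4] L. Devroye, *The double kernel method in density estimation*, Ann. Inst. H. Poincaré Probab. Statist. 25 (1989), pp. 533–580.

[5] — *Exponential inequalities in nonparametric estimation*, pp. 31–44 in: *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

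[6] L. Devroye and L. Györfi, *Nonparametric Density Estimation. The $L_1$ View*, Wiley, 1985.

[7] L. Devroye and G. Lugosi, *A universally acceptable smoothing factor for kernel density estimates*, Ann. Statist. 24 (1996), pp. 2499–2512.

[8] E. Giné, D. M. Mason and A. Yu. Zaitsev, *The $L_1$-norm density estimator process*, Ann. Probab. 31 (2003), pp. 719–768.

[9] P. Hall and J. S. Marron, *Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation*, Probab. Theory Related Fields 74 (1987), pp. 567–581.

[10] P. Hall and M. P. Wand, *Minimizing $L_1$ distance in nonparametric density estimation*, J. Multivariate Anal. 26 (1988), pp. 59–88.

[11] S. Kindermann and A. Neubauer, *On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization*, Inverse Probl. Imaging 2 (2008), pp. 291–299.

[12] J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I*, Z. Wahrsch. Verw. Gebiete 32 (1975), pp. 111–131.

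[13] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983.

[14] C. McDiarmid, *On the method of bounded differences*, pp. 148–188 in: *Surveys in Combinatorics 1989*, Cambridge University Press, 1989.

[15] A. Röllin, *Stein's method in high dimensions with applications*, Ann. Inst. H. Poincaré Probab. Statist. 49 (2013), pp. 529–549.

[16] C. J. Stone, *An asymptotically optimal histogram selection rule*, pp. 513–520 in: *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, Wadsworth, 1985.
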